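\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\re{\mathbb{R}}
\newcommand\ex{\mathbb{E}}
\newcommand\cx{\mathcal{X}}
\newcommand\cy{\mathcal{Y}}
\newcommand\cg{\mathcal{G}}
\newcommand\risk{\mathcal{R}}
\newcommand\pr{\mathrm{Proj}}
\newcommand\be{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{\textbf{The Limits of Deceptive Bandit Learning:\\ Which Exploration Leaks Can Be Defended, and at What Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that learns from payoffs must explore, and an opponent that eavesdrops on this exploration can bias what it learns. Such attacks have been analyzed against specific algorithms, leaving open whether a better algorithm could resist them. We answer this question in two-player strongly monotone games, allowing every algorithm for the victim and every adaptive deceiver whose deviations are at most proportional to the victim's exploration radius. We give a necessary and sufficient condition on a dominated leakage channel for the Nash equilibrium to remain learnable. An analog leak with bounded additive noise violates it, however large the noise: every algorithm that succeeds against honest opponents can be steered to the deceptive Nash equilibrium. For digital leaks we determine the minimax rate. If each coordinate of the dither is read by a sensor with $m$ outputs, the optimal mean-square error after $T$ rounds is of order $T^{-1/r}$, where $r$ is an \emph{odd integer} given by a Pad\'e approximation problem. The bound $r\le 2m-1$ always holds and is sharp. A polynomial rate remains possible when the sensor is unknown, while under general measurement noise only the case $r=1$ can be defended.
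\end{abstract}

\section{Introduction}

Players in a strongly monotone game can find its Nash equilibrium (NE) from cost measurements alone, by perturbing their actions with random dithers \cite{fkm,bravo,dfr}. Tang, Abdelgalil, and Poveda \cite{tap} recently showed that the standard algorithm for this task fails when the dither leaks. An opponent who adds a signal correlated with the dither to its own action moves the steady state to a \emph{deceptive Nash equilibrium} (DNE). The remedies tested in \cite{tap} delay the signal or re-randomize the dither after it has leaked, so each of them changes what the opponent knows about the action actually played. The study of defenses is left open there. The basic question is whether the fragility belongs to the algorithm or to the problem: if the leak cannot be closed, can \emph{any} algorithm still learn the NE, and how fast?

\emph{\textbf{Contributions:}} We pose this as a minimax problem and show that the answer is governed by the deceiver's ability to \emph{forge} the effect of a change in the victim's gradient. The NE is learnable exactly when no exact forgery exists (Theorem~\ref{thm_char}). Our central result, Theorem~\ref{thm_rate}, gives the minimax rate $T^{-1/r}$ for every coordinatewise sensor with finitely many outputs, where $r$ is the order of the first moment that cannot be forged. The resulting defense also restores the NE against the learning deceiver of \cite{tap} (Corollary~\ref{cor_dbl}). In the opposite direction, under additive-noise leakage the DNE of \cite{tap} can be imposed on every algorithm that works against honest opponents (Theorem~\ref{thm_lin}). Theorems~\ref{thm_unk} and~\ref{thm_noise} treat unknown channels and noisy costs. Correlation, which determines the bias of the standard algorithm, does not determine any of these outcomes.

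\emph{\textbf{Related Literature:}} Deception through exploration signals is studied in \cite{tac,l4dc,tap,akp}, in each case against prescribed learning dynamics. The change of variables behind Theorem~\ref{thm_lin} is a linear version of the tilting described in \cite{akp}. Other work considers poisoned utilities \cite{yao}, deviant players in finite games \cite{shah}, and leakage in known games \cite{solan,alon}. On the statistical side, Janzing et al.\ \cite{janzing} observed that a hidden variable with finite range confines conditional laws to a low-dimensional space and cannot reproduce certain additive-noise models. They use this to detect such a variable, whereas we must estimate a slope in its presence. Our case $r=1$ rests on the familiar idea of identification through nonlinearity; see, e.g., \cite{gao}. Moment matching, rates determined by algebraic equations, and the exponent $2m-1$ are known for parametric finite mixtures \cite{hk,wy,ho}. Here the mixture components are arbitrary and are chosen by an adaptive opponent, and the bound $2m-1$ needs a different proof. We know of no earlier minimax rates or learnability criteria for leaked exploration.

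\section{Preliminaries}

Let $U=[-1,1]^n$, let $\be_1,\dots,\be_n$ be the standard basis, and let $\pr_E$ be the Euclidean projection onto a closed convex set $E$. For an entire function $f$ of $\omega$, set $\norm{f}_*=\sup_{|\omega|\le2}|f(\omega)|$. The affinity of two laws is
\[
\mathrm{aff}(P,P')=\textstyle\int\sqrt{dP\,dP'}=1-\frac12\int(\sqrt{dP}-\sqrt{dP'})^2 .
\]
It satisfies $\int\min(dP,dP')\ge\frac12\mathrm{aff}(P,P')^2$ \cite[Lemma 2.3]{tsy}. The letter $C$ denotes positive constants that may change from line to line. They may depend on the parameters $\cx,\gamma,L,K$ below and on the channel, but not on time or on the exploration radius.

\section{Problem Setup}

Player 1, the victim, chooses $x\in\cx$. Player 2, the deceiver, chooses $y\in\cy$. Player $i$ minimizes $J_i(x,y)$, and the pseudogradient is $\cg=(\nabla_1J_1,\nabla_2J_2)$. Up to normalization, our conditions are those of \cite{tap}.

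\begin{assumption}\label{as}
The following hold:
\begin{enumerate}
\item $\cx,\cy\subset\re^n$ are compact and convex, $U\subset\cx$, and $\cy$ has nonempty interior.
\item Each $J_i$ is $C^1$ near $\cx\times\cy$, and on this set $\nabla J_i$ is $L$-Lipschitz and bounded by $L$.
\item $\langle\cg(p)-\cg(p'),p-p'\rangle\ge\gamma\norm{p-p'}^2$ on $\cx\times\cy$.
\end{enumerate}
\end{assumption}

We fix $\cx$ and write $\mathfrak G(\gamma,L)$ for the class of such games. We take $0<\gamma\le1$, and $L$ large enough in terms of $\cx$ that the class contains the quadratic games \eqref{hard}. Each game has a unique NE $(x^*,y^*)$, and player 2 has a unique best response $b(x)$.

\subsection{Learning with Leaked Exploration}

A \emph{channel} is a Markov kernel $W$ from $U$ to a standard Borel space of signals. Round $k$ proceeds as follows.
\begin{enumerate}
\item Player 1 chooses a nominal action $x_k\in\cx$, a radius $\delta_k\in(0,1]$, and a dither $\mu_k\in U$. It plays $\bar x_k=x_k+\delta_k\mu_k\in\cx$.
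\item Player 2 sees $x_k$, $\delta_k$, and a signal $\Theta_k\sim W(\cdot\,|\mu_k)$ drawn with fresh randomness. It plays $\bar y_k\in\cy$.
\item Player 1 observes only $J_1(\bar x_k,\bar y_k)$.
\end{enumerate}
A \emph{learner} is any randomized rule for step 1. A \emph{deceiver} is any randomized rule for step 2. The deceiver may know the game, the learner's rule, and everything that happened in earlier rounds. Given $K>0$, it is \emph{covert} if
\begin{equation}\label{covert}
\norm{\bar y_k-b(x_k)}\le K\delta_k\quad\text{for all }k.
\end{equation}
This is the steady-state form of the attack in \cite{tap}, without the restriction to linear couplings. Some such condition is necessary, since an unrestricted opponent can simply refuse to play the equilibrium. The \emph{minimax error} is
\begin{equation}\label{risk}
\risk_T(W)=\inf\,\sup\ \ex\big[\norm{\bar x_T-x^*}^2+\norm{\bar y_T-y^*}^2\big].
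\end{equation}
The infimum is over learners, which may depend on $\cx,\gamma,L,K,W$. The supremum is over games in $\mathfrak G(\gamma,L)$ and covert deceivers.

\subsection{Linear Channels and the DNE}

A \emph{linear channel} outputs $\Lambda\mu+w$ with probability $\rho\in(0,1]$ and a blank otherwise. Here $(\Lambda,w)\in\re^{n\times n}\times\re^n$ is bounded, random, and independent of $\mu$ and of the blanking. This is the time-invariant model of \cite{tap}, with missed interceptions made explicit. Put $\Gamma=\rho\,\ex[\Lambda]$. For a small gain $c$, the DNE is the unique solution on $\cx\times\cy$ of the variational inequality for
\[
\cg_c^{\rm dec}=(\nabla_1J_1+c\Gamma^\top\nabla_2J_1,\ \nabla_2J_2).
\]

\section{Bandit Feedback with Defense}

\subsection{Forgery and the Order of a Channel}

After subtracting a baseline and dividing by $\delta$, the victim observes $g^\top\mu+Z+O(\delta)$. Here $g$ is its gradient, and the deceiver's contribution $Z$ depends on $\mu$ only through $\Theta$. Accordingly, a \emph{response} is a real random variable generated from $\Theta$ by a Markov kernel into a bounded interval. We write $\ex_\mu$ for expectation when the dither equals $\mu$.

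\begin{defn}
The channel $W$ \emph{forges} if there are $a\in\re^n\setminus\{0\}$ and responses $Z,Z'$ such that $Z$ and $Z'+a^\top\mu$ have the same law for every $\mu\in U$.
\end{defn}

To measure how close a channel comes to forging, consider the vector spaces of functions on $[-1,1]$
\[
V_i=\{t\mapsto\ex_{t\be_i}[\phi(\Theta)]:\ \phi\text{ bounded and measurable}\}.
\]

\begin{defn}
Let $r_i$ be the supremum of the integers $q\ge1$ for which there are $u_j,v_j\in V_i$ with $v_0=1$ and
\begin{equation}\label{pade}
u_j(t)=\sum_{l=0}^j\frac{t^{j-l}}{(j-l)!}\,v_l(t),\qquad 0\le j<q .
\end{equation}
The \emph{order} of $W$ is $r=\max_ir_i$, and its \emph{rank} is $m=\max_i\dim V_i$.
\end{defn}

Equations \eqref{pade} say that $\sum_ju_js^j=e^{st}\sum_jv_js^j+O(s^q)$. They ask for a Pad\'e approximant of the exponential with coefficients in $V_i$. In particular, $r_i=1$ if and only if the function $t$ is not in $V_i$.

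A channel is \emph{separable} if $\Theta=(\Theta^1,\dots,\Theta^n)$ has independent components given $\mu$, and the law of $\Theta^i$ depends only on the $i$th coordinate of $\mu$. For $n=1$ every channel is separable. The rank is at most $m$ whenever the signal takes at most $m$ values, or the channel is separable and each component takes at most $m$ values.

\subsection{The Defended Algorithm}

The algorithm is given a class $\mathcal W$ of channels containing the true one, and a finite set $D\subset U$. Except in Theorem~\ref{thm_unk}, $\mathcal W=\{W\}$. Put $H=2KL$. Let $\mathcal M$ be the set of families
\[
M_\mu(\omega)=\ex_\mu[e^{\omega Z}],\qquad\mu\in D,
\]
arising from a channel in $\mathcal W$ and a response with $|Z|\le H$.

Time is divided into \emph{windows}, with rounds indexed locally by $0,\dots,B$. During a window the victim holds $(x,\delta)$ fixed. It takes $\mu_0=0$, draws $\mu_1,\dots,\mu_B$ independently and uniformly from $D$, and forms
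\begin{align*}
R_k&=\big(J_1(\bar x_k,\bar y_k)-J_1(\bar x_0,\bar y_0)\big)/\delta,\\
\widehat M_\mu(\omega)&=\frac{|D|}{B}\sum_{k=1}^B\mathbf 1\{\mu_k=\mu\}\,e^{\omega R_k}.
\end{align*}
Its gradient estimate $\widehat g$ is the first component of a pair $(g,M)$, with $\norm g\le L$ and $M\in\mathcal M$, that minimizes
\begin{equation}\label{fit}
\max_{\mu\in D}\norm{\widehat M_\mu-e^{\omega g^\top\mu}M_\mu}_*
\end{equation}
to within $\delta$. Searching a countable dense subset makes this choice measurable.

Starting from any $z_0\in\cx$, window $j$ uses parameters $(B_j,\delta_j)$ and nominal action $(1-\delta_j)z_j$. All played actions are feasible because $U\subset\cx$. The window ends with the update
\begin{equation}\label{update}
z_{j+1}=\pr_\cx(z_j-\eta\,\widehat g_j),
\end{equation}
where $\eta=\gamma/L_F^2$ and $L_F=L(1+L/\gamma)$. We also set $\kappa=(1-\gamma^2/L_F^2)^{1/2}\in(0,1)$.

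\section{Main Results}

\subsection{Characterization of Defensible Leaks}

A channel is \emph{dominated} if all the laws $W(\cdot\,|\mu)$ have densities with respect to one probability measure. This includes discrete signals and signals with Lebesgue densities.

\begin{thm}\label{thm_char}
If $W$ forges, then $\inf_T\risk_T(W)>0$. If $W$ is dominated and does not forge, then a single learner drives the worst-case error in \eqref{risk} to zero.
\end{thm}

\subsection{Exact Convergence Rates}

Channels of finite rank never forge. The cost of defending against them is given by their order.

\begin{thm}\label{thm_rate}
Let $W$ have finite rank $m$ and order $r$.
\begin{enumerate}
\item The order is odd and $r\le2m-1$. For every $\epsilon\in(0,1]$, equality holds for the separable channel that reads each coordinate $t$ as a $\mathrm{Binomial}(m-1,\frac{1+\epsilon t}2)$ variable.
\item With a suitable $D$, $B_j=\lceil\kappa^{-j}\rceil$, and $\delta_j=B_j^{-1/2}$, the defended algorithm has worst-case error at most $CT^{-1/r}$ in every round $T$.
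\item If $W$ is separable, this rate is optimal:
\[
C^{-1}T^{-1/r}\le\risk_T(W)\le CT^{-1/r}\quad\text{for all }T\ge1.
\]
\end{enumerate}
\end{thm}

Thus the only rates for separable digital sensors are $T^{-1},T^{-1/3},T^{-1/5},\dots$, and all of them occur. The rate $T^{-1}$ is faster than the usual one-point rate because exact costs allow a baseline to be subtracted.

The defense also works when the deceiver must learn its best response. Fix a game, a small $\delta$, and steps $\eta_k>0$ with $\eta_k\to0$ and $\sum\eta_k=\infty$. Let player 2 use
\begin{equation}\label{dbl}
\begin{aligned}
\bar y_k&=y_k+\delta\nu_k+\delta\zeta_k,\\
y_{k+1}&=\pr_{\cy^\delta}\big(y_k-\eta_k\tfrac n\delta J_2(\bar x_k,\bar y_k)\nu_k\big).
\end{aligned}
\end{equation}
Here $\nu_k$ is an independent uniform unit vector, and $\zeta_k$ is any function of the past and of $\Theta_k$ with $\norm{\zeta_k}\le K-2$. The set $\cy^\delta$ is a homothetic copy of $\cy$, with ratio $1-O(\delta)$, that keeps $\bar y_k$ feasible. The deceiver of \cite{tap} is the case $\zeta_k=c\Theta_k$.

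\begin{cor}\label{cor_dbl}
Let $W$ have finite rank and order $r$. Let player 1 use radius $\delta$, windows with $B=\lceil\delta^{-2}\rceil$, and the update $x\leftarrow\pr_{(1-\delta)\cx}(x-h_j\widehat g_j)$, where $h_j$ is the sum of $\eta_k$ over window $j$. Against \eqref{dbl},
\[
\limsup_{k\to\infty}\ex\norm{(x_k,y_k)-(x^*,y^*)}^2\le C\delta^{2/r},
\]
where $C$ may depend on the game.
\end{cor}

\subsection{Deception of Arbitrary Algorithms}

Call a learner \emph{sound} if $x_k\to x^*$ in mean square in every game of $\mathfrak G(\gamma/2,2L)$, against every covert opponent that ignores the signals. Sound learners exist, by Theorem~\ref{thm_rate} applied to a constant channel.

\begin{thm}\label{thm_lin}
Let $W$ be a linear channel with $\Gamma\neq0$.
\begin{enumerate}
\item If $\Lambda$ is deterministic, or if $(\Lambda,w)$ is symmetric about its mean, then $W$ forges.
\item Let $\Lambda$ be deterministic, and take any game in $\mathfrak G(\gamma,L)$ with $b(\cx)\subset\operatorname{int}\cy$. For every sufficiently small $|c|$, there is one covert deceiver under which $(x_k,b(x_k))$ converges in mean square to the DNE with gain $c$, for every sound learner.
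\item If $n=1$, then $r=\infty$, and $T^{\alpha}\risk_T(W)\to\infty$ for every $\alpha>0$.
\end{enumerate}
\end{thm}

These conclusions hold for every positive interception probability and every bounded noise level. Part 2 shows that the DNE is not an artifact of the one-point gradient estimator.

\begin{remark}\label{rem_bit}
Theorem~\ref{thm_rate} needs a fixed sensor; a bound on the leaked information is not enough. For $n=1$, let the deceiver draw a new threshold $\tau$ uniformly from $[-1,1]$ in each round and learn the single bit $\operatorname{sign}(\mu-\tau)$. Then $\tau+\operatorname{sign}(\mu-\tau)$ is uniform on $[\mu-1,\mu+1]$, as in dithered quantization \cite{gray}. This channel forges.
\end{remark}

\subsection{Unknown Channels and Noisy Costs}

\begin{thm}\label{thm_unk}
For each $m$, there is one learner whose worst-case error is at most $CT^{-1/m^2}\log^C(T+2)$ for every channel of rank at most $m$. The constant depends on the channel only through $m$.
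\end{thm}

By Theorem~\ref{thm_rate}, no such learner can improve on $T^{-1/(2m-1)}$. Finally, when costs are measured with noise of unknown law, only first moments can be trusted, and the hierarchy of orders collapses to two cases.

\begin{thm}\label{thm_noise}
Suppose that each observed cost contains noise bounded by $1$, with zero conditional mean given everything that precedes it. Include the choice of noise in the supremum \eqref{risk}. If $W$ has finite rank and order $1$, then $\risk_T(W)\le CT^{-1/2}$. If $W$ is separable of order greater than $1$, or is any linear channel with $\Gamma\ne0$, then $\inf_T\risk_T(W)>0$.
\end{thm}

\section{Proofs of Main Results}

The upper bounds use the separation function
\begin{equation}\label{psi}
\psi(a)=\inf_{M,M'\in\mathcal M}\ \max_{\mu\in D}\norm{M_\mu-e^{\omega a^\top\mu}M'_\mu}_* .
\end{equation}
Lemma~\ref{lem_win} in the Appendix turns lower bounds on $\psi$ into convergence guarantees. Lemma~\ref{lem_two} turns approximate forgeries into lower bounds on $\risk_T$.

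\subsection{Proof of Theorem \ref{thm_char}}

If $W$ forges, scale $a,Z,Z'$ by a common small factor and apply Lemma~\ref{lem_two} with $h=0$.

Now let $W$ be dominated by $\lambda$ and suppose that it does not forge. We use the compactness of relaxed controls \cite[Ch.~IV]{warga}: the Markov kernels $Q$ from signals to $[-H,H]$ form a compact set in the weakest topology that makes
\[
Q\mapsto\iint\phi(\theta)f(z)\,Q(dz|\theta)\,\lambda(d\theta)
\]
continuous for all $\phi\in L^1(\lambda)$ and continuous $f$. In particular, $M_\mu(\omega)$ is continuous in $Q$ for fixed $\mu,\omega$.

Fix $\epsilon>0$. For each triple $(a,Q,Q')$ with $\epsilon\le\norm a\le2L$, there are $\mu\in U$ and $\omega\in[-2,2]$ with $M_\mu(\omega)\ne e^{\omega a^\top\mu}M'_\mu(\omega)$, since otherwise $W$ would forge. This discrepancy stays bounded away from zero near the triple. A finite subcover gives a finite set $D$ and $\sigma>0$ such that $\psi(a)\ge\sigma$ whenever $\epsilon\le\norm a\le2L$. By \eqref{win} and Markov's inequality,
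\[
\ex\norm{\widehat g-g}^2\le\epsilon^2+4L^2C_D(\delta^2+1/B)/\sigma^2 .
\]
In window $j$, take $\epsilon=1/(j+1)$ and the corresponding $D$. Choose $B_j$ and $\delta_j\le\epsilon$ so that the right side is at most $2\epsilon^2$. Then \eqref{rec} gives convergence, uniformly over games and covert deceivers. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_rate}}

\emph{Part 1.} Lemma~\ref{lem_ord} shows that each $r_i$ is odd and at most $2m-1$. For the binomial channel, $V_i$ consists of the polynomials of degree less than $m$. The diagonal Pad\'e approximant of the exponential \cite{baker} provides a polynomial $P$ of degree $m-1$ with $P(0)=1$ and $P(z)=e^zP(-z)+O(z^{2m-1})$. The coefficients of $s^j$ in $P(st)$ and $P(-st)$ solve \eqref{pade} with $q=2m-1$.

\emph{Part 2.} For each $i$, system \eqref{pade} with $q=r+1$ has no solution. Its unknowns lie in a finite-dimensional space, so it already has no solution when $t$ is restricted to some finite set $D_i\subset[-1,1]$. The vectors of residuals on $D_i$ form an affine subspace that misses the origin. Hence, for all $u_j,v_j\in V_i$ with $v_0=1$,
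\begin{equation}\label{resid}
\max_{j\le r,\ t\in D_i}\Big|u_j(t)-\sum_{l=0}^j\frac{t^{j-l}}{(j-l)!}v_l(t)\Big|\ge C^{-1}.
\end{equation}
Let $D=\bigcup_iD_i\be_i$. Given $0<\norm a\le2L$, choose $i$ with $|a_i|\ge\norm a/\sqrt n$. For responses $Z,Z'$, apply \eqref{resid} to
\[
u_j(t)=\frac{\ex_{t\be_i}[Z^j]}{j!\,a_i^j},\qquad v_j(t)=\frac{\ex_{t\be_i}[(Z')^j]}{j!\,a_i^j}.
\]
The $j$th residual, multiplied by $a_i^j$, is the $j$th Taylor coefficient of $M_{t\be_i}-e^{\omega a_it}M'_{t\be_i}$. Cauchy's estimate therefore gives $\psi(a)\ge C^{-1}\norm a^r$. By \eqref{win} and Jensen's inequality,
\begin{equation}\label{graderr}
\ex\norm{\widehat g-g}^2\le C(\delta^2+1/B)^{1/r}.
\end{equation}
Recursion \eqref{rec} becomes $E_{j+1}\le\kappa E_j+C\kappa^{j/(2r)}$. Since $\kappa^{1/(2r)}>\kappa$, we obtain $E_j^2\le C\kappa^{j/r}$. If round $T$ lies in window $j$, then $T\le C\kappa^{-j}$. Its error is thus at most $C(E_j^2+\delta_j^2)\le CT^{-1/r}$.

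\emph{Part 3.} Let $W$ be separable, of any rank, and suppose that \eqref{pade} is solvable in $V_i$ for a given $q$. Scale the responses of Lemma~\ref{lem_forge} by $K_0=\min\{K,\frac12\}$. For small $s$, Lemma~\ref{lem_two} then applies with $a=K_0s\be_i$ and $h=Cs^{2q}$. Take $s$ to be a small multiple of $T^{-1/(2q)}$, so that $h\le1/(2T)$. This gives
\begin{equation}\label{lowq}
\risk_T(W)\ge C_q^{-1}T^{-1/q}.
\end{equation}
Taking $q=r$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor_dbl}}

Let $p^\circ$ be the NE of the game restricted to $(1-\delta)\cx\times\cy^\delta$. Contracting the action sets by homotheties of ratio $1-O(\delta)$ moves the NE by at most $C\delta$ \cite[Lemma 1]{tap}. It therefore suffices to bound $A_j=\ex\norm{p_j-p^\circ}^2$, where $p_j$ is the nominal profile at the start of window $j$.

We have $h_j\to0$ and $\sum h_j=\infty$. Within window $j$, the point $y_k$ moves by at most $C_\delta h_j$, which is at most $\delta$ for large $j$. Lemma~\ref{lem_win} and \eqref{graderr} then apply with $g=\nabla_1J_1(p_j)$.

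For player 2 we use the identity from \cite{fkm}: the mean of $\frac n\delta f(y+\delta\nu)\nu$ is the average of $\nabla f$ over the ball of radius $\delta$ around $y$. As $\nu_k$ is independent of $(\mu_k,\zeta_k)$, player 2's estimator has conditional mean $\nabla_2J_2(p_j)+O(\delta)$.

Apply nonexpansiveness of the projection once for player 1 and once per round for player 2. Replacing $y_k$ by its initial value in the resulting inner products costs at most $C_\delta h_j^2$. Thus
\begin{align*}
A_{j+1}\le A_j&-2h_j\ex\langle\cg(p_j),p_j-p^\circ\rangle\\
&+Ch_j\delta^{1/r}A_j^{1/2}+C_\delta h_j^2 .
\end{align*}
Strong monotonicity and Young's inequality give
\[
A_{j+1}\le(1-\gamma h_j)A_j+Ch_j\delta^{2/r}+C_\delta h_j^2,
\]
and hence $\limsup A_j\le C\delta^{2/r}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_lin}}

We first show that the deceiver can conceal missed interceptions. Let $\zeta\in\re^n$ be a bounded function of $\Lambda\mu+w$. Put $\sigma=(n/\rho)\sup\norm\zeta_\infty$ and $I=(1-\rho)^{1/n}\sigma U$. Since $(1-\rho)^{1/n}\le1-\rho/n$, the cube $I$ lies in $\zeta+\sigma U$, and it fills a fraction $1-\rho$ of that cube's volume. On a blank, output a uniform point of $I$. Otherwise, output a uniform point of $(\zeta+\sigma U)\setminus I$. Given $(\mu,\Lambda,w)$, the output $O_\zeta$ is uniform on $\zeta+\sigma U$. It therefore has the law of $\zeta$ plus independent noise, as though every signal had been intercepted.

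\emph{Part 1.} Choose $v$ with $\Gamma^\top v\ne0$. If $\Lambda$ is deterministic, take $\zeta=\Lambda\mu+w$. Then $Z=v^\top O_\zeta$ has the law of $Z'+v^\top\Lambda\mu$, where $Z'$ can be drawn without the signal. In the symmetric case, take $\zeta=\Lambda\mu+w-\ex w$, which has the same law as $-\zeta+2\ex[\Lambda]\mu$. Then $Z=v^\top O_\zeta$ and $Z'=v^\top O_{-\zeta}$ forge $a=2\ex[\Lambda]^\top v$.

\emph{Part 2.} Take $\zeta=c\rho(\Lambda\mu+w)$ and let the deceiver play $b(x_k)+\delta_kO_\zeta$. Given $\mu_k$ and the past, $O_\zeta$ has the law of $c\Gamma\mu_k+N$, where the law of $N$ is fixed and $\norm N\le C|c|$. For small $|c|$ this deceiver is feasible and covert.

Choose a compact convex set $\widetilde\cy\subset\operatorname{int}\cy$ whose interior contains $b(\cx)$. On $\cx\times\widetilde\cy$ consider the sheared game
\[
\widetilde J_i=J_i\circ S,\qquad S(x,y)=(x,y+c\Gamma x).
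\]
Its pseudogradient is $\cg_c^{\rm dec}\circ S$, which is $(\gamma-C|c|)$-strongly monotone. For small $|c|$ the game therefore belongs to $\mathfrak G(\gamma/2,2L)$. Its best response is $\widetilde b(x)=b(x)-c\Gamma x$, and
\[
J_1\big(\bar x_k,\,b(x_k)+\delta_k(c\Gamma\mu_k+N)\big)=\widetilde J_1\big(\bar x_k,\,\widetilde b(x_k)+\delta_kN\big).
\]
So the learner's whole history has the same law as in the sheared game against a covert opponent that ignores the signals. A sound learner converges to the first component $\widetilde x$ of that game's NE. The point $S(\widetilde x,\widetilde b(\widetilde x))=(\widetilde x,b(\widetilde x))$ solves the variational inequality for $\cg_c^{\rm dec}$, so it is the DNE.

\emph{Part 3.} Let $V^\circ$ be the space of polynomials in $V_1$. It contains $\ex(\Lambda t+w)^j$ for every $j$. Hence it contains $1$, $t$, and a polynomial of each even degree, which implies $V^\circ+tV^\circ=\re[t]$. Set $v_0=1$. For $j=2,3,\dots$ in turn, we can choose $v_{j-1}\in V^\circ$ so that
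\[
\sum_{l<j}\frac{t^{j-l}}{(j-l)!}v_l\in V^\circ .
\]
For $j=1$ this sum is $t\in V^\circ$. Thus \eqref{pade} is solvable for every $q$, and \eqref{lowq} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_unk}}

Let $\mathcal W$ contain all channels of rank at most $m$, and let $D=\{(l/m^2)\be_i:0\le l\le m^2,\ 1\le i\le n\}$. Applying Lemma~\ref{lem_wr} along the largest coordinate of $a$ gives
\[
\psi(a)\ge C^{-1}\norm a^{m^2}\log^{-C}(2+1/\norm a).
\]
Take $\delta=B^{-1/2}$ and treat the event $\norm{\widehat g-g}\le1/B$ separately. Then \eqref{win} yields $\ex\norm{\widehat g-g}^2\le CB^{-1/m^2}\log^C(B+2)$. With $B_j=\lceil\kappa^{-j}\rceil$, recursion \eqref{rec} gives $E_j^2\le C(j+1)^C\kappa^{j/m^2}$. In window $j$, the round number $T$ is comparable to $\kappa^{-j}$, and the claim follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_noise}}

Suppose that the rank is finite and $r=1$. Since $t\notin V_i$, there is a finitely supported function $f_i$ on the $i$th axis with
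\[
\sum_tf_i(t\be_i)\,t=1,\qquad\sum_tf_i(t\be_i)\,u(t)=0\quad(u\in V_i).
\]
Let $D$ be the union of the supports, and replace \eqref{fit} by the estimate with coordinates $\frac{|D|}B\sum_kf_i(\mu_k)R_k$. By \eqref{expand}, the conditional mean of $R_k$ given the past and $\mu_k=t\be_i$ is $g_it$, plus an element of $V_i$, plus $O(\delta)$. The noise in the baseline contributes only a constant, which lies in $V_i$. Since $|R_k|\le C/\delta$, orthogonality of martingale differences gives
\[
\ex\norm{\widehat g-g}^2\le C\big(\delta^2+1/(\delta^2B)\big).
\]
With $B_j=\lceil\kappa^{-j}\rceil$ and $\delta_j=B_j^{-1/4}$, recursion \eqref{rec} gives the rate $T^{-1/2}$.

In both remaining cases there are a bounded $\phi$ and $a\ne0$ with $\ex_\mu[\phi(\Theta)]=a^\top\mu$ on $U$. Scale them down, and use $Z=\phi(\Theta)$ and $Z'=0$ in the two games of Lemma~\ref{lem_two}. Let the noise round the second term of \eqref{obs} randomly to $\pm\frac12$, preserving its mean. For every $\mu$ and in both games, the rounded term is a fair coin. The proof of that lemma therefore applies with $h=0$. \hfill$\blacksquare$

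\section{Illustrative Example}

Let $n=1$, and let the deceiver receive one bit with $\mathbb P(\Theta=1\,|\,\mu=t)=(1+\epsilon t)/2$. Ignoring the $O(\delta)$ remainder, the victim observes $R=gt+Z$. Whatever the deceiver does, each moment of $Z$ is affine in $t$. Let $\beta$ be the slope of its mean, and let $c_j$ be the coefficient of $t^j$ in $\ex_t[R^j]$. Then
\[
c_1=g+\beta,\qquad c_2=g^2+2g\beta,\qquad c_3=g^3+3g^2\beta .
\]
The standard estimator returns $c_1$, with bias $\beta$. The second moment reveals the size of the bias, since $c_1^2-c_2=\beta^2$, but not its sign. The third moment reveals both:
\[
g=c_1-\sqrt[3]{(c_3-3c_1c_2+2c_1^3)/2}.
\]
The cube root turns a sampling error of $T^{-1/2}$ into a squared error of $T^{-1/3}$. Theorem~\ref{thm_rate} shows that no algorithm avoids this loss. Each further independent bit of the same kind raises the order by two.

By contrast, suppose that the sensor adds Gaussian noise and then quantizes to finitely many intervals. Every element of $V_1$ extends to a bounded analytic function on $\re$. Hence $t\notin V_1$ and $r=1$, even when the signal is almost perfectly correlated with the dither. With exact costs, the results are as follows.

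\begin{center}\small
\begin{tabular}{lc}
\hline
Sensor & Order of $\risk_T$\\
\hline
Gaussian noise, then a finite quantizer & $T^{-1}$\\
One bit with affine probability & $T^{-1/3}$\\
Sum of $m-1$ such bits & $T^{-1/(2m-1)}$\\
Bounded additive noise & $1$\\
One bit, random threshold (Remark \ref{rem_bit}) & $1$\\
\hline
\end{tabular}
\end{center}

The channel in the resource-allocation example of \cite{tap} is linear and symmetric, with $\rho=0.75$. By Theorems~\ref{thm_char} and~\ref{thm_lin}, no algorithm can defend against it in all games.

\section{Conclusion}

We characterized the dominated leakage channels under which a bandit learner can still reach the Nash equilibrium, and found the minimax rate for every separable channel of finite rank. Additive-noise leaks defeat every algorithm, while fixed digital sensors at worst slow learning down, by an amount that can be computed by linear algebra. We have not determined the exact rate for nonseparable channels, nor closed the gap between $2m-1$ and $m^2$ for unknown channels. The dependence of the constants on the dimension and the computational cost of \eqref{fit} also remain to be studied.

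\begin{thebibliography}{99}\small

\bibitem{fkm} A.~Flaxman, A.~Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005, pp. 385--394.

\bibitem{bravo} M.~Bravo, D.~Leslie, and P.~Mertikopoulos, ``Bandit learning in concave $N$-person games,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{dfr} D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff, ``Improved rates for derivative free gradient play in strongly monotone games,'' in \emph{Proc. IEEE CDC}, 2022, pp. 3403--3408.

\bibitem{tap} M.~Tang, M.~Abdelgalil, and J.~I. Poveda, ``The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning,'' arXiv:2610.09120, 2026.

\bibitem{tac} M.~Tang, U.~Javed, X.~Chen, M.~Krsti\'c, and J.~I. Poveda, ``Deception in Nash equilibrium seeking,'' \emph{IEEE Trans. Automat. Control}, vol.~70, no.~12, pp. 7984--7999, 2025.

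\bibitem{l4dc} M.~Tang, M.~Krsti\'c, and J.~I. Poveda, ``Stochastic real-time deception in Nash equilibrium seeking for games with quadratic payoffs,'' in \emph{Proc. L4DC}, 2025, pp. 635--646.

\bibitem{akp} M.~Abdelgalil, M.~Krsti\'c, and J.~I. Poveda, ``Non-holonomic gradient play: Leafwise Nash equilibria, stability, and deception,'' arXiv:2609.38051, 2026.

\bibitem{yao} F.~Yao, Y.~Cheng, E.~Wei, and H.~Xu, ``Single-agent poisoning attacks suffice to ruin multi-agent learning,'' in \emph{Proc. ICLR}, 2025.

\bibitem{shah} V.~Shah and J.~R. Marden, ``On the fragility of efficiency: Uncoupled learning with a deviant,'' arXiv:2610.06548, 2026.

\bibitem{solan} E.~Solan and L.~Yariv, ``Games with espionage,'' \emph{Games Econ. Behav.}, vol.~47, no.~1, pp. 172--199, 2004.

\bibitem{alon} N.~Alon, Y.~Emek, M.~Feldman, and M.~Tennenholtz, ``Adversarial leakage in games,'' \emph{SIAM J. Discrete Math.}, vol.~27, no.~1, pp. 363--385, 2013.

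\bibitem{janzing} D.~Janzing, E.~Sgouritsa, O.~Stegle, J.~Peters, and B.~Sch\"olkopf, ``Detecting low-complexity unobserved causes,'' in \emph{Proc. UAI}, 2011.

\bibitem{gao} W.~Y. Gao and R.~Wang, ``IV regressions without exclusion restrictions,'' arXiv:2304.00626, 2023.

\bibitem{hk} P.~Heinrich and J.~Kahn, ``Strong identifiability and optimal minimax rates for finite mixture estimation,'' \emph{Ann. Statist.}, vol.~46, no.~6A, pp. 2844--2870, 2018.

\bibitem{wy} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, no.~4, pp. 1981--2007, 2020.

\bibitem{ho} N.~Ho and X.~Nguyen, ``Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures,'' arXiv:1501.02497, 2015.

\bibitem{tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{gray} R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, no.~3, pp. 805--812, 1993.

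\bibitem{warga} J.~Warga, \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\bibitem{baker} G.~A. Baker and P.~Graves-Morris, \emph{Pad\'e Approximants}, 2nd~ed. Cambridge Univ. Press, 1996.

\bibitem{gv} I.~Gessel and G.~Viennot, ``Binomial determinants, paths, and hook length formulae,'' \emph{Adv. Math.}, vol.~58, no.~3, pp. 300--321, 1985.

\end{thebibliography}

\section{Appendix}

The first two lemmas reduce the game to an estimation problem. The last three analyze that problem.

\begin{lemma}\label{lem_win}
Suppose that throughout a window, player 2 stays within $K\delta$ of a point $y\in\cy$ determined before the window. With $g=\nabla_1J_1(x,y)$,
\begin{equation}\label{win}
\ex[\psi(\widehat g-g)^2]\le C_D(\delta^2+1/B),
\end{equation}
where $C_D$ does not depend on $\mathcal W$. Moreover, against a covert deceiver and for any estimates $\widehat g_j$, the quantity $E_j=(\ex\norm{z_j-x^*}^2)^{1/2}$ satisfies
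\begin{equation}\label{rec}
E_{j+1}\le\kappa E_j+C\delta_j+C(\ex\norm{\widehat g_j-g_j}^2)^{1/2},
\end{equation}
where $g_j=\nabla_1J_1(x,b(x))$ at $x=(1-\delta_j)z_j$. The error in \eqref{risk} is at most $C(E_j^2+\delta_j^2)$ in each round of window $j$.
\end{lemma}

\begin{proof}
Put $Z_k=(J_1(x,\bar y_k)-J_1(x,\bar y_0))/\delta$. Assumption~\ref{as} gives $|Z_k|\le H$ and
\begin{equation}\label{expand}
|R_k-g^\top\mu_k-Z_k|\le C\delta .
\end{equation}
Given the past, $Z_k$ is generated from $\Theta_k$ by some kernel $Q_k$. The average of $Q_1,\dots,Q_B$ is again a kernel into $[-H,H]$, and so defines a random $M\in\mathcal M$.

Replacing $R_k$ by $g^\top\mu_k+Z_k$ changes $\widehat M_\mu$ by at most $C|D|\delta$ in norm. After this replacement, the $j$th Taylor coefficient of $\widehat M_\mu-e^{\omega g^\top\mu}M_\mu$ is an average of $B$ martingale differences, each bounded by $2|D|(H+L\sqrt n)^j/j!$. Its $L^2$ norm is at most this bound divided by $\sqrt B$. Sum over $j$ with weights $2^j$, and over $\mu\in D$. The value $\xi$ of \eqref{fit} at $(g,M)$ then satisfies $\ex\xi^2\le C_D(\delta^2+1/B)$.

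The chosen pair $(\widehat g,M')$ has value at most $\xi+\delta$. The triangle inequality, followed by multiplication by $e^{-\omega g^\top\mu}$, gives $\psi(\widehat g-g)\le C(2\xi+\delta)$. This proves \eqref{win}.

Next let $F(x)=\nabla_1J_1(x,b(x))$. As $J_2(x,\cdot)$ is $\gamma$-strongly convex, $b$ is $(L/\gamma)$-Lipschitz and $F$ is $L_F$-Lipschitz. The optimality conditions for $b$ give
\[
\langle\nabla_2J_2(x,b(x))-\nabla_2J_2(x',b(x')),\,b(x)-b(x')\rangle\le0,
\]
so $F$ inherits $\gamma$-strong monotonicity from $\cg$. Hence $z\mapsto\pr_\cx(z-\eta F(z))$ is a $\kappa$-contraction with fixed point $x^*$. Since $\norm{g_j-F(z_j)}\le C\delta_j$, update \eqref{update} satisfies \eqref{rec}. The last claim follows from \eqref{covert} and $y^*=b(x^*)$.
\end{proof}

\begin{lemma}\label{lem_two}
Let $\norm a\le1$ and $|a^\top x|\le\frac12$ on $\cx$. Let $Z,Z'$ be responses bounded by $\min\{K,\frac12\}$. If the laws of $Z$ and $Z'+a^\top\mu$ have affinity at least $1-h\ge0$ for every $\mu\in U$, then
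\[
\risk_T(W)\ge\tfrac1{32}\norm a^2(1-h)^{2T}.
\]
\end{lemma}

\begin{proof}
We use Le Cam's two-point method. Take $\cy=U$ and
\begin{equation}\label{hard}
J_1^a=\norm x^2-a^\top x+\be_1^\top y,\qquad J_2^a=\norm{y-(a^\top x)\be_1}^2 .
\end{equation}
This game is $1$-strongly monotone, with $b(x)=(a^\top x)\be_1$ and $x^*=a/2$. The deceiver $\bar y_k=b(x_k)+\delta_kZ_k\be_1$ is feasible and covert, and it produces the cost
\begin{equation}\label{obs}
\norm{\bar x_k}^2+\delta_k(Z_k-a^\top\mu_k).
\end{equation}
In the game with parameter $0$, the response $Z'$ produces $\norm{\bar x_k}^2+\delta_kZ'_k$.

Condition on the learner's internal randomness, so that its choices are functions of earlier costs. After any history, the next cost has affinity at least $1-h$ between the two games. Integrating out the rounds from last to first shows that the laws $P,P'$ of the first $T$ costs have affinity at least $(1-h)^T$. Since $\norm{x-a/2}^2+\norm x^2\ge\norm a^2/8$ for all $x$, the two mean-square errors add up to at least
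\[
\tfrac18\norm a^2\int\min(dP,dP')\ge\tfrac1{16}\norm a^2(1-h)^{2T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_ord}
If $\dim V_i\le m$, then $r_i$ is odd and $r_i\le2m-1$.
\end{lemma}

\begin{proof}
Suppose that \eqref{pade} holds for some $q$. We first reduce to rational functions. The real functions on $[-1,1]$ form an $\re[t]$-module in which no nonzero polynomial annihilates $1$. Thus $1$ remains nonzero after tensoring with the field $\re(t)$, and there is an $\re[t]$-linear map from this module to $\re(t)$ that sends $1$ to $1$. Applying it to \eqref{pade}, we may assume that all $u_j,v_j$ lie in a real subspace of $\re(t)$ of dimension at most $m$. Define the degree as numerator degree minus denominator degree, with $\deg0=-\infty$. The nonzero elements of the subspace have at most $m$ distinct degrees.

Let $d_j=\max_{l\le j}(\deg v_l-l)$, which is nonnegative because $v_0=1$. Call $l$ \emph{leading} if $\deg v_l=l+d_l$. The sequence $j+d_j$ is strictly increasing. Hence there are at most $m$ leading indices, and at most $m$ indices with $\deg u_j=j+d_j$. By \eqref{pade}, every other index has $\deg u_j<j+d_j$; call such an index \emph{deficient}. We show that at most $m-1$ indices are deficient, which gives $q\le2m-1$.

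Let $I$ be a maximal interval of indices on which $d_j$ has a constant value $d$, and let $l_1<\dots<l_p$ be its leading indices. Note that $l_1=\min I$. For $j\in I$, the terms of \eqref{pade} with degree $j+d$ are exactly those with $l=l_\alpha\le j$ for some $\alpha$. So $j$ is deficient if and only if
\begin{equation}\label{binom}
\sum_{\alpha=1}^pc_\alpha\binom j{l_\alpha}=0,
\end{equation}
where $c_\alpha\ne0$ is $l_\alpha!$ times the leading coefficient of $v_{l_\alpha}$.

Suppose that \eqref{binom} holds at $p$ indices $j_1<\dots<j_p$ in $I$. Let $k\ge1$ be the largest integer such that $l_\alpha\le j_\alpha$ for all $\alpha\le k$. If $k<p$, then $j_k<j_{k+1}<l_{k+1}$. In all cases, therefore, the equations at $j_1,\dots,j_k$ involve only $c_1,\dots,c_k$. For increasing sequences of nonnegative integers with $l_\alpha\le j_\alpha$, the determinant of $\big[\binom{j_\alpha}{l_\beta}\big]_{\alpha,\beta\le k}$ is positive \cite[Cor.~2]{gv}. This forces $c_1=0$, a contradiction. Thus $I$ has at most $p-1$ deficient indices, and summing over the intervals gives at most $m-1$.

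For the parity, suppose that \eqref{pade} holds with $q$ even. Write $u(s)=\sum_{j<q}u_js^j$, and similarly $v(s)$. Then
\[
u(s)-e^{st}v(s)=s^qf(t)+O(s^{q+1})
\]
for some $f$. Replacing $s$ by $-s$ and multiplying by $-e^{st}$ gives
\[
v(-s)-e^{st}u(-s)=-s^qf(t)+O(s^{q+1}).
\]
The average of these identities solves \eqref{pade} with $q+1$ in place of $q$. So the largest solvable $q$ is odd.
\end{proof}

\begin{lemma}\label{lem_forge}
Let $W$ be separable, and let \eqref{pade} be solvable in $V_i$ for a given $q$. For all small $s>0$, there are responses $Z,Z'$ in $[-1,1]$ such that the laws of $Z$ and $Z'+s\be_i^\top\mu$ have affinity at least $1-Cs^{2q}$ for every $\mu\in U$.
\end{lemma}

\begin{proof}
Write $t=\be_i^\top\mu$. By separability, there are bounded functions with $u_j(t)=\ex_\mu[\phi_j(\Theta^i)]$ and $v_j(t)=\ex_\mu[\chi_j(\Theta^i)]$ on all of $U$, where $\phi_0=\chi_0=1$. Let $p$ be the probability density proportional to $(1-z^2)_+^{2q}$, and let $d(z)=(1-|z|)_+$. Then $p\ge C^{-1}d^{2q}$, and $|p^{(j)}|\le Cd^{2q-j}$ for $j\le q$. Define
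\[
f_\theta=\sum_{j<q}(-s)^j\phi_j(\theta)\,p^{(j)},
\]
which has integral $1$. For a large constant $A\ge1$, we have $f_\theta\ge p/2$ where $d\ge As$. Also $|f_\theta|\le Cs^{2q}$ where $d\le(A+2)s$. So the positive part of $f_\theta$ has integral $1+O(s^{2q+1})$, uniformly in $\theta$. Given $\Theta^i=\theta$, draw $Z$ from the normalized positive part. Define $Z'$ in the same way from the $\chi_j$.

Let $P,P'$ be the densities of $Z$ and $Z'+st$ given $\mu$, and let $I=\{d\ge(A+1)s\}$. Both laws give mass $O(s^{2q+1})$ to the complement of $I$. On $I$, up to factors $1+O(s^{2q+1})$, the two densities equal
\[
\sum_{j<q}(-s)^ju_j(t)p^{(j)}(z)\quad\text{and}\quad\sum_{l<q}(-s)^lv_l(t)p^{(l)}(z-st).
\]
Taylor's formula gives, for $z\in I$,
\[
p^{(l)}(z-st)=\sum_{k<q-l}\frac{(-st)^k}{k!}p^{(l+k)}(z)+O\big(s^{q-l}d(z)^q\big).
\]
By \eqref{pade}, the terms of order less than $q$ in $s$ agree. Hence $|P-P'|\le Cs^qd^q$ and $P\ge C^{-1}d^{2q}$ on $I$, and
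\[
\int(\sqrt P-\sqrt{P'})^2\le\int_I\frac{(P-P')^2}P+Cs^{2q+1}\le Cs^{2q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_wr}
Let $M_t,N_t$ be the moment generating functions, at $\mu=t\be_i$, of two responses bounded by $H$. They may come from different channels of rank at most $m$. For real $0<|a|\le2L$, some $t\in\{0,1/m^2,\dots,1\}$ satisfies
\[
\norm{M_t-e^{at\omega}N_t}_*\ge C^{-1}|a|^{m^2}\log^{-C}(2+1/|a|),
\]
where $C$ depends only on $m,H,L$.
\end{lemma}

\begin{proof}
Let $P_t,Q_t$ be the Taylor polynomials of $M_t,N_t$ of a large degree $d\ge m$. By Cauchy's estimate on $|\omega|=4$, the truncation errors have norm at most $C2^{-d}$. By the rank assumption, all $P_t$ lie in an $m$-dimensional space $\mathcal A$ of polynomials of degree at most $d$. Likewise all $Q_t$ lie in such a space $\mathcal B$.

We first find a point at which both spaces have well-conditioned bases. Let $\Pi_j$ be the Wronskian of the first $j$ elements of a basis of $\mathcal A$, with $\Pi_0=1$. These are nonzero polynomials of degree at most $md$. Together with their analogues for $\mathcal B$, they have at most $2m^2d$ complex zeros. So some $\omega_0\in[0,1]$ is at distance at least $1/(8m^2d)$ from all of them. The monic differential operator of order $m$ annihilating $\mathcal A$ has the classical factorization
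\[
\mathcal L=(\partial-\ell_m)\cdots(\partial-\ell_1),\qquad\ell_j=\frac{\Pi_j'}{\Pi_j}-\frac{\Pi_{j-1}'}{\Pi_{j-1}} .
\]
Each $\ell_j$ is a sum of at most $2md$ terms $\pm1/(\omega-\zeta)$, with $\zeta$ among those zeros. Its derivatives of order at most $2m$ are therefore bounded by $Cd^C$ at $\omega_0$.

Choose the basis $f_1,\dots,f_m$ of $\mathcal A$ whose Wronskian matrix at $\omega_0$ is the identity. Differentiating $\mathcal Lf_l=0$ shows that $|f_l^{(j)}(\omega_0)|\le Cd^C$ for $j<2m$. Choose a basis $g_1,\dots,g_m$ of $\mathcal B$ in the same way.

Put $h_l=e^{s(\omega-\omega_0)}g_l$, and let $\mathbf M(s)$ be the Wronskian matrix at $\omega_0$ of $f_1,\dots,f_m,h_1,\dots,h_m$. Its entries are bounded by $Cd^C$ for $|s|\le2L$. Replacing the rows $\partial^{m+j}$ by $\partial^j\mathcal L$ does not change the determinant, so $\det\mathbf M(s)$ is the Wronskian of $\mathcal Lh_1,\dots,\mathcal Lh_m$ at $\omega_0$. Now
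\[
\mathcal Lh_l=e^{s(\omega-\omega_0)}\big(s^mg_l+\text{terms of lower degree in }s\big),
\]
and a common factor equal to $1$ at $\omega_0$ does not affect a Wronskian at $\omega_0$. Hence $\det\mathbf M(s)$ is a monic polynomial of degree $m^2$. Its finite difference of order $m^2$ with step $a/m^2$ equals $(m^2)!\,(a/m^2)^{m^2}$. For some $t$ in the grid, therefore, $|\det\mathbf M(at)|\ge C^{-1}|a|^{m^2}$. The smallest singular value of $\mathbf M(at)$ is then at least $C^{-1}d^{-C}|a|^{m^2}$.

For this $t$ and $s=at$, the function $P_t-e^{at\omega}Q_t$ is a linear combination of the $f_l$ and $h_l$. The coefficient of $f_1$ is $P_t(\omega_0)\ge e^{-H}-C2^{-d}\ge e^{-H}/2$. So one of its derivatives of order less than $2m$ at $\omega_0$ has size at least $C^{-1}d^{-C}|a|^{m^2}$. Cauchy's estimate on the unit disc around $\omega_0$ gives
\[
\norm{M_t-e^{at\omega}N_t}_*\ge C^{-1}d^{-C}|a|^{m^2}-C2^{-d}.
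\]
Taking $d=\lceil C'\log(2+1/|a|)\rceil$ with $C'$ large completes the proof.
\end{proof}

\end{document}
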